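# The Price of Close Matches: Exact Variance Exponents for Matching on Distributional and Sensor Data

Claude

*Autonomous unpublished manuscript*

## Abstract

ADD MALTS (Katta et al., 2024) matches units on distribution-valued covariates and borrows its root-$n$ inference from the theory for finitely many scalar covariates. We show how far such matching falls short of root-$n$ precision. Our model has overlap, nondegenerate outcome noise, and a covariate with polynomially decaying eigenvalues and i.i.d. scores that are Gaussian, or bounded and doubling.

(i) Even when the outcome regressions are known, matching to $K=o(n)$ nearest neighbors estimates the average treatment effect with mean squared error $n^{-1}(n/K)^{\gamma+o(1)}$. The exponent $\gamma$ is explicit, and it is positive unless the scores are fair coin flips.

(ii) Over all rules that choose $K$ matches without seeing outcomes, we determine the exact trade-off between match distance and the variance exponent. Root-$n$ precision returns at a sharp threshold. For Brownian curves, the threshold is a root-mean-square distance about 1.7% above that of nearest neighbors.

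(iii) Outside this model, for each fixed $K$, we construct a randomized trial with one distributional covariate in which matching converges arbitrarily slowly. Along a subsequence, the standard confidence interval has arbitrarily low coverage.

## 1 INTRODUCTION

A continuous glucose monitor produces a curve, and the readings along that curve form a distribution. Either object can serve as a baseline covariate. Katta et al. (2024) introduced ADD MALTS to match patients on such distributions. The method learns a weighted Wasserstein distance, finds each patient's $K$ nearest neighbors, and averages their outcomes. Its authors prove consistency for conditional effects. For the average treatment effect (ATE), their supplement offers, as a preliminary proposal, the central limit theorem and variance estimator of Abadie and Imbens (2006, 2011).

That theory rests on a geometric fact: in $\mathbb R^d$, the number of times a unit serves as a match has bounded moments. A distribution has infinitely many coordinates, and a sample of size $n$ can resolve only about $\log n$ of them. A patient who is unusually close to average on the barely resolved coordinates is close to many other patients. That patient becomes a *hub*, and their outcome noise enters the estimate many times.

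**Hubs cost a power of the sample size, even in a randomized trial with perfect bias correction.** Avoiding this cost requires matches that are longer by a constant factor.

**Contributions** For covariates with i.i.d. Gaussian or bounded doubling scores and polynomial spectral decay, we compute the exact variance exponent of nearest-neighbor matching (Theorem 1). In the same model, we find the best exponent that any outcome-blind rule can attain at each match distance (Theorem 2). Gaussian scores give closed forms (Corollary 1). Finally, we show that the proposed limit theorem and confidence interval can fail for general distributional covariates (Theorem 3). The consistency theorem of Katta et al. is unaffected.

## 2 BACKGROUND

**Wasserstein Space** For distributions on the line, $W_2$ is the $L^2[0,1]$ distance between quantile functions. ADD MALTS uses a weighted sum $d$ of squared $W_2$ distances, one for each covariate, with scalars treated as point masses. Thus $d$ is a *squared* Hilbert distance. The weights, called the stretch, are learned on a separate training set. We condition on that set throughout.

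**Setting** The estimation set contains $n$ i.i.d. units with covariates $X_i\sim P$, treatments $T_i\in\{0,1\}$, and distributional outcomes $F_{Y_i}$. Fix a quantile level $q$ and write $Y_i=F_{Y_i}^{-1}(q)$. Let $\mu_t(x)$ and $\sigma_t^2(x)$ be its conditional mean and variance. Under SUTVA and conditional ignorability, the ATE at level $q$ is $\tau=\mathbb E[\mu_1(X)-\mu_0(X)]$.

**Assumption 1.** Outcomes are bounded, $\sigma_t^2(x)\ge\sigma_-^2>0$, and $\eta\le\Pr(T=1\mid X)\le1-\eta$ for some $\eta>0$.

A *matching rule* gives each unit $l$ a group $\mathrm{MG}(l)$ of $K$ distinct units from the opposite arm, or that whole arm if it has fewer than $K$ units. The rule may use covariates, treatments, and independent randomization. It may not use the estimation-set outcomes. Let $M(i)$ count the groups containing $i$, and set

$$
\hat\tau=\frac1n\sum_i\Big[\hat\mu_1(X_i)-\hat\mu_0(X_i)+(2T_i-1)\Big(1+\frac{M(i)}K\Big)\big(Y_i-\hat\mu_{T_i}(X_i)\big)\Big].
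$$

When both arms have at least $K$ units, this is the bias-corrected matching estimator. Taking $\hat\mu=0$ gives the uncorrected estimator, and we call the case $\hat\mu=\mu$ the *oracle estimator*. Define

$$
V_n=\mathbb E\,\frac1n\sum_i\Big(1+\frac{M(i)}K\Big)^2,\qquad
\Delta_n=\mathbb E\,\frac1{nK}\sum_l\sum_{i\in\mathrm{MG}(l)}d(X_l,X_i).
$$

Condition on covariates, treatments, and groups. The residuals $Y_i-\mu_{T_i}(X_i)$ are then independent and centered, so

$$
\mathbb E(\hat\tau-\tau)^2\ge\sigma_-^2V_n/n\quad\text{for every }\hat\mu\text{ fitted on the training set.}\tag{1}
$$

For the oracle estimator, the same conditioning gives $\mathbb E(\hat\tau-\tau)^2\asymp V_n/n$. It therefore suffices to study $V_n$. We always assume $K/n\to0$, and we write $\rho=K/n$ and $\ell=\log(n/K)$.

### 2.1 Related Literature

For regular covariates in $\mathbb R^d$, Abadie and Imbens (2006) show that $V_n$ is bounded. Chen and Han (2024) compute the limiting variance for fixed $K$, and Lin, Ding, and Han (2023) obtain efficiency as $K\to\infty$. Devroye et al. (2017) show that the limiting normalized second moment of a Voronoi cell tends to its minimum as $d\to\infty$. These results take $n\to\infty$ first. A fixed infinite-dimensional law behaves differently.

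Hubness is a known high-dimensional phenomenon (Newman, Rinott, and Tversky, 1983; Radovanović et al., 2010). The closest statistical work we know is Chen (2026). It studies nearest-neighbor graph counts for isotropic Gaussians with dimension proportional to $\log n$, and shows that selected neighbors lie closer to the mean. Our results concern a fixed law, allow non-Gaussian scores and every $K=o(n)$, and include a lower bound over all outcome-blind rules.

Our tools come from random coding. The tilted kernel below describes the typical match in a random codebook (Zamir and Rose, 2001; Dembo and Kontoyiannis, 2002). Kontoyiannis and Zamir (2006) measure uneven codeword use by the relative entropy of the selected codeword's law. Theorem 2 adapts that idea. The second moment in Theorem 1 is governed by atypical matches and needs a different exponent. For quantization and random small balls under Gaussian measures, see Dereich (2003), Luschgy and Pagès (2004), and Dereich and Lifshits (2005). The Gaussian nearest-neighbor distance constant belongs to that literature, and we do not claim it as new.

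Star-shaped examples are standard obstructions to nearest-neighbor theory in metric spaces (Collins, Kumari, and Pestov, 2020; Györfi et al., 2026). Theorem 3 applies this device to matching inference.

## 3 METHODS

**A Model for the Covariates** Call a law $\nu$ *doubling* if $\nu(B(x,2r))\le C\nu(B(x,r))$ for all $r>0$ and all $x$ in its support. Finitely supported laws are doubling. So are densities bounded above and below on an interval.

**Assumption 2.** The covariates consist of a quantile function or curve

$$
\Phi=\Phi_0+\sum_{j\ge1}\sqrt{\lambda_j}\,\xi_j\varphi_j
$$

and, optionally, an independent vector of scalars with a compactly supported doubling law. The $\varphi_j$ are orthonormal in $L^2[0,1]$. The scores $\xi_j$ are i.i.d. from a nondegenerate law $\nu$ that is either standard normal, or compactly supported and doubling. For some $\alpha\in(0,1)$, the sequence $j^{1/\alpha}\lambda_j$ has a finite positive limit. The stretch weights stay in a fixed compact subset of $(0,\infty)$.

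Multiplying $d$ by a constant changes no matches. Absorbing the stretch into the coordinates, we may therefore write

$$
d(x,z)=\sum_{j\ge0}\lambda_j|x_j-z_j|^2,\qquad \lambda_0=1,\qquad j^{1/\alpha}\lambda_j\to1.
$$

Here $x_0$ is the stretched scalar vector and $x_1,x_2,\ldots$ are the scores. All bounds are uniform over the permitted stretches.

*Remark 1.* The model includes well-behaved distributions. Take bounded scores, $\alpha<1/4$, and

$$
\Phi(u)=u+b\sum_jj^{-1/(2\alpha)}\xi_j\sqrt2\sin(\pi ju).
$$

For small $b>0$, this is the quantile function of a density between $1/2$ and $2$ on $[0,1]$. Gaussian scores instead model raw curves. Brownian motion has $\alpha=1/2$.

**The Nearest-Neighbor Exponent** Let $\xi,\xi',\zeta$ be independent draws from $\nu$. For $a>0$ and $\theta\in[0,1]$, define

$$
\omega_a(x)=\mathbb E\,e^{-a|x-\zeta|^2/2},\qquad k_a(x,z)=\frac{e^{-a|x-z|^2/2}}{\omega_a(x)},
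$$

$$
g(a,\theta)=\log\mathbb E\big[k_a(\xi,\zeta)^\theta k_a(\xi',\zeta)^\theta\big],\qquad G(\theta)=\int_0^\infty g(u^{-1/\alpha},\theta)\,du.
$$

The two factors in $g$ represent two units choosing the same match.

**The Distance–Variance Frontier** A *profile* is a measurable family $(\pi_u)_{u>0}$ of laws on $\mathbb R^2$ with first marginal $\nu$. Informally, $\pi_u$ describes coordinate $u\ell$ of a matched pair. Writing $\pi_u^{(2)}$ for the second marginal, set

$$
I=\int_0^\infty\mathrm{KL}(\pi_u\|\nu\otimes\nu)\,du,\qquad
U=\int_0^\infty\mathrm{KL}(\pi_u^{(2)}\|\nu)\,du,
$$

$$
D=\int_0^\infty u^{-1/\alpha}\int(x-z)^2\,d\pi_u\,du.
$$

These measure how rare the pairs are, how unevenly matches are used, and how far apart the paired units lie. Define

$$
c_0=\inf\{D:I\le1\},\qquad c_1=\inf\{D:I\le1,\ U=0\},\qquad \kappa(c)=\inf\{U:I\le1,\ D\le c\}.
$$

### 3.1 Theoretical Results

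We first express reuse through ranks. Let $R(x,z)=P\{z':d(x,z')\le d(x,z)\}$. For independent $X,X',Z\sim P$, let

$$
H(u)=\Pr\big(R(X,Z)\le u,\ R(X',Z)\le u\big).
$$

**Lemma 1.** *Suppose that Assumption 1 holds, $n\ge6$, and $d(x,Z)$ has a continuous law for $P$-almost every $x$. For nearest-neighbor matching,*

$$
\frac{\eta^2}2H(\rho/4)\le\frac{\mathbb E[M(1)(M(1)-1)]}{(n-1)(n-2)}\le2\int_0^\infty H(16\rho v/\eta)e^{-v}\,dv.
$$

Root-$n$ precision thus corresponds to $H(u)$ being of order $u^2$. We show that its true order is $u^{2\theta_*+o(1)}$, with $\theta_*$ as below. Call $\nu$ a *fair coin* if it is uniform on two points.

**Theorem 1.** *Under Assumptions 1 and 2, $G$ has a unique zero $\theta_*$ in $(1/2,1]$. Put $\gamma=2(1-\theta_*)$. For every $K=o(n)$, nearest-neighbor matching satisfies*

$$
V_n=(n/K)^{\gamma+o(1)}.
$$

*Moreover, $\gamma>0$ if and only if $\nu$ is not a fair coin.*

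By (1), apart from the fair coin, **no choice of $K=o(n)$, permitted stretch, or separately trained outcome model gives mean squared error $O(1/n)$.** The next theorem measures what a different matching rule can gain.

**Theorem 2.** *Let Assumptions 1 and 2 hold, with $K=o(n)$.*

*(a) Nearest-neighbor matching has $\Delta_n=(c_0+o(1))\ell^{1-1/\alpha}$.*

*(b) Fix $c>c_0$. Every sequence of matching rules with $\Delta_n\le(c+o(1))\ell^{1-1/\alpha}$ satisfies*

$$
V_n\ge(n/K)^{\kappa(c)-o(1)}.
$$

*Some such sequence, constructed using $P$, satisfies $V_n\le(n/K)^{\kappa(c)+o(1)}$. If $c>c_1$, some such sequence has $V_n=O(1)$.*

*(c) We have $0<c_0\le c_1<\infty$, with $c_0=c_1$ exactly when $\nu$ is a fair coin. For $c_0<c<c_1$, we have $\kappa(c)>0$.*

## 4 EXAMPLES

### 4.1 Gaussian Scores

For $b,c>0$, let $S_\alpha(b,c)=z_1^\alpha+z_2^\alpha$, where $z_1,z_2$ are the roots of $z^2-bz+c$ and the powers are principal.

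**Corollary 1.** *For standard normal scores, $\theta_*$ is the unique solution in $(1/2,1)$ of*

$$
2(1+\theta)=S_\alpha(1,\theta)+S_\alpha\big(1+2\theta,\ \theta(3-2\theta)\big).
$$

*With $\mathrm B$ denoting the beta function,*

$$
\lim_{c\downarrow c_0}\kappa(c)=1-\frac{2\cos(\pi\alpha/3)-1}{1-\alpha^2},\qquad
\frac{c_1}{c_0}=\left[\frac{\mathrm B(1-\alpha/2,\alpha)\sin(\pi\alpha)}{\pi(1-\alpha^2)}\right]^{1/\alpha}.
$$

For Brownian motion, $S_{1/2}(b,c)=\sqrt{b+2\sqrt c}$. This gives $\theta_*\approx0.9784$, $\kappa(c_0+)=(7-4\sqrt3)/3$, and $\sqrt{c_1/c_0}\approx1.017$. With $K$ fixed, the consequences are as follows. Decimals are rounded, and the second row follows by letting $c\downarrow c_0$ slowly.

| Rule | Root-mean-square distance relative to nearest neighbors | Oracle mean squared error |
|---|---|---|
| Nearest neighbors | $1$ | $n^{-0.957+o(1)}$ |
| Best rule | $1+o(1)$ | $n^{-0.976+o(1)}$ |
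| Any rule | a constant below $\sqrt{c_1/c_0}$ | polynomially larger than $1/n$ |
| Best rule | a constant above $\sqrt{c_1/c_0}$ | $\Theta(1/n)$ |

### 4.2 Failure of Confidence Intervals

Without Assumption 2, the loss can be much larger. Katta et al. propose intervals $\hat\tau\pm z\sqrt{\hat V/n}$, where

$$
\hat V=\frac1n\sum_i\big(\hat Y_i(1)-\hat Y_i(0)-\hat\tau\big)^2+\frac1n\sum_i\Big[\frac{M(i)^2}{K^2}+\frac{(2K-1)M(i)}{K^2}\Big]\hat\sigma_i^2.
$$

Here $\hat Y_i(t)$ is the observed or imputed outcome. The term $\hat\sigma_i^2$ is $J/(J+1)$ times the squared difference between $Y_i$ and the mean outcome of its $J$ nearest same-arm neighbors.

**Theorem 3.** *Fix $K,J\ge1$, $p\in(0,1)$, and a positive sequence $r_n\to0$. There is a single randomized trial satisfying Assumption 1, with constant $\mu_t$ and $\sigma_t^2$, whose only covariate is a distribution with density between $1/2$ and $2$ on $[0,1]$, such that the oracle nearest-neighbor estimator has these properties.*

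*(a) For all large $n$, $\mathbb E(\hat\tau-\tau)^2\ge r_n$.*

*(b) Along a subsequence, a deterministic rescaling of $\hat\tau-\tau$ converges in law to a centered $\mathrm{Binomial}(2K,p)$ variable.*

*(c) Along that subsequence, for every fixed $z$, the coverage of the interval has limit superior at most $1-(1-p)^{2(K+J)}$.*

Taking $p$ small makes the coverage arbitrarily low. Smooth conditional moments, bounded outcomes, overlap, and exact bias correction are therefore not enough for the proposed inference.

## 5 CONCLUSION

Under Assumptions 1 and 2, nearest-neighbor matching loses an explicit power of $n/K$ in variance, except with fair-coin scores. The function $\kappa$ gives the best variance exponent at each match distance, and $c_1$ is the threshold for root-$n$ precision of the oracle estimator.

**Limitations and Future Directions** The Gaussian exponents are small, and our results are asymptotic. They do not quantify the loss in any particular glucose trial. The upper bounds on mean squared error use the true outcome regressions, and the optimal rules use the covariate law. A data-driven rule attaining the whole frontier would be useful. We also leave open dependent scores and the limiting distribution of $\hat\tau$ under Assumption 2.

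# Supplementary Materials

The constant $C$ may change from line to line. It never depends on $n$.

## A Proof of the Rank Bound (Lemma 1)

By exchangeability, the middle quantity in the lemma is the probability that units 2 and 3 both select unit 1. This requires $T_2=T_3\ne T_1$, which has probability at least $\eta^2$ given the covariates.

Condition on these three units. For $l=2,3$, put $R_l=R(X_l,X_1)$. Let $N_l$ count the remaining units in arm $T_1$ that are closer to $X_l$ than $X_1$ is. Then $N_l$ is binomial with $n-3$ trials and success probability in $[\eta R_l,R_l]$. Unit $l$ selects unit 1 exactly when $N_l<K$.

If $R_2,R_3\le\rho/4$, Markov's inequality gives $\Pr(N_l\ge K)\le1/4$ for each $l$. This proves the lower bound.

For the upper bound, note that $\mathbb EN_l\ge K\eta R_l/(2\rho)$. Hence

$$
\Pr(N_l<K)\le2\exp\{-\eta R_l/(16\rho)\}.
$$

This is a Chernoff bound when $\eta R_l/\rho\ge4$, and it is trivial otherwise. Apply it to the larger of $R_2,R_3$ and integrate. ∎

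The same upper bound holds if $M(1)$ counts only selecting units with covariates in a given set, and the event defining $H$ requires $X,X'$ to lie in that set. Also, since $\mathbb EM(1)\le K$,

$$
1\le V_n-K^{-2}\,\mathbb E[M(1)(M(1)-1)]\le4.\tag{2}
$$

## B Proof of the Nearest-Neighbor Exponent (Theorem 1)

### B.1 One Coordinate

**Lemma 2.** *For the law of any coordinate, including coordinate 0, and all $a>0$:*

*(i) $\mathbb E[1/\omega_a(\xi)]\le(1+a)^C$.*

*(ii) For $\theta_1,\theta_2\in[0,1]$, $\big|\log\mathbb E[k_a(\xi,\zeta)^{\theta_1}k_a(\xi',\zeta)^{\theta_2}]\big|\le C\log(1+a)$.*

*(iii) For $x$ in the support and $z$ drawn from $k_a(x,\cdot)\nu$, the mean and variance of $a|x-z|^2/2$ are at most $C\min(1,a)(1+|x|^2)$.*

*Proof.* First take a compactly supported doubling law. For $a\le1$, both $|\log\omega_a|$ and $|\log k_a|$ are $O(a)$, and all three claims follow.

For $a>1$, put $r=a^{-1/2}$. Doubling gives $\nu(B(x,r))\ge(1+a)^{-C}$. Also $\omega_a(x)\ge e^{-1/2}\nu(B(x,r))$. These inequalities prove (i) and the upper bound in (ii). For the lower bound in (ii), restrict to $\xi,\xi'\in B(\zeta,r)$, where both kernels are at least $e^{-1/2}$. Summing over dyadic annuli gives

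$$
\int a^2|x-z|^4k_a(x,z)\,d\nu(z)\le C+C\sum_{i\ge1}16^ie^{-4^{i-1}/2}C^i\le C,
$$

which proves (iii).

For the normal law, $\omega_a(x)=(1+a)^{-1/2}e^{-ax^2/(2+2a)}$, so $\mathbb E[1/\omega_a]=1+a$. Completing the square gives

$$
\mathbb E\,k_a(\xi,z)^\theta=\frac{(1+a)^{(1+\theta)/2}}{\sqrt{1+a+\theta a^2}}\,e^{-bz^2/2},\qquad b=\frac{\theta a(1+(1-\theta)a)}{1+a+\theta a^2}.\tag{3}
$$

The prefactor lies between $(1+a)^{-1/2}$ and $(1+a)^{1/2}$, and $0\le b\le a$. Integration over $z$ proves (ii). Under $k_a(x,\cdot)\nu$, the variable $z-x$ is normal with mean $-x/(1+a)$ and variance $1/(1+a)$. This proves (iii). ∎

We also need the absence of ties. Lévy's theorem on infinite convolutions says that a convergent sum of independent variables has a continuous law if the product of their largest atoms is zero.

For doubling $\nu$ and $x$ in its support, the largest atom of $(x-\zeta)^2$ is bounded away from 1. Indeed, there is a support point at least half a diameter from $x$. The balls of radius one fifth of the diameter around these two points both have mass bounded below. Hence $d(x,Z)$ has a continuous law. The normal case is immediate. In particular, $R(X,Z)$ is uniform on $[0,1]$.

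### B.2 The Function $G$

By Lemma 2 and $\alpha<1$, $G$ is finite, continuous, and convex on $[0,1]$. Convexity also bounds $|\partial_\theta g|$ by $C\log(1+a)$ on compact subsets of $(0,1)$. Thus $G$ is differentiable on $(0,1)$.

Clearly $G(0)=0$. Cauchy–Schwarz gives $g(a,1/2)\le0$. Equality would make $k_a(x,z)$ independent of $x$ on the support. This is impossible, because $k_a(x,x)k_a(z,z)>k_a(x,z)k_a(z,x)$ for $x\ne z$. Hence $G(1/2)<0$.

Put $h_a(z)=\mathbb E\,k_a(\xi,z)$. Since $\mathbb Eh_a(\zeta)=1$, we have $g(a,1)=\log\mathbb Eh_a(\zeta)^2\ge0$. So $G$ has a unique zero $\theta_*\in(1/2,1]$, and $G<0$ on $(0,\theta_*)$.

We have $\theta_*=1$ exactly when $h_a=1$ almost surely for almost every $a$. If $h_a=1$, then $\mathbb E[\omega_ah_a]=\mathbb E\omega_a$. Symmetrizing this identity gives

$$
\mathbb E\left[e^{-a(\xi-\zeta)^2/2}\left(\frac{\omega_a(\zeta)}{\omega_a(\xi)}+\frac{\omega_a(\xi)}{\omega_a(\zeta)}-2\right)\right]=0.
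$$

Thus $\omega_a$ is constant on the support. Letting $a\downarrow0$ shows that $\mathbb E(x-\zeta)^2$, and hence $|x-\mathbb E\zeta|$, is constant there. This forces a fair coin. Conversely, a fair coin makes $k_a$ symmetric, so $h_a=1$.

### B.3 The Product Kernel

Define

$$
\Omega_t(x)=\mathbb E\,e^{-td(x,Z)/2},\qquad L_t(x,z)=\frac{e^{-td(x,z)/2}}{\Omega_t(x)}=\prod_{j\ge0}k_{t\lambda_j}(x_j,z_j),
$$

$$
\Lambda_t(\theta)=\log\mathbb E\big[L_t(X,Z)^\theta L_t(X',Z)^\theta\big].
$$

Lemma 2(i) shows that $1/\Omega_t(X)$ is integrable. The partial products in the last expectation are dominated by $1/(\Omega_t(X)\Omega_t(X'))$, so the expectation factorizes over coordinates.

Coordinate 0 contributes $O(\log t)$ to $\Lambda_t$. The other coordinates contribute

$$
t^\alpha\int_0^\infty g\big(t\lambda_{\lceil ut^\alpha\rceil},\theta\big)\,du.
$$

The integrand is dominated by the integrable function $C\log(1+Cu^{-1/\alpha})$. Therefore

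$$
t^{-\alpha}\Lambda_t(\theta)\to G(\theta).\tag{4}
$$

The same comparison gives $\sum_j(b_j+b_j^2)=O(t^\alpha)$ for $b_j=\log(1+t\lambda_j)$.

### B.4 Upper Bound on $H$

Fix $x$ with each coordinate in its support and $\sum_j\lambda_j|x_j|^2<\infty$. Under $L_t(x,\cdot)P$, let $e_t$ be the mean of $td(x,Z)/2$. By Lemma 2(iii), this mean and the corresponding variance are at most

$$
B_t(x)=C\sum_j\min(1,t\lambda_j)(1+|x_j|^2).
$$

The function $r(t)=(e_t+2\sqrt{B_t})/t$ is continuous. It tends to zero as $t\to\infty$, since $B_t/t\to0$. By Chebyshev's inequality, the event

$$
tr(t)-4\sqrt{B_t}\le td(x,Z)/2\le tr(t)
$$

has tilted probability at least $3/4$. Undoing the tilt gives

$$
P\{d(x,Z)/2\le r(t)\}\ge\tfrac34\,\Omega_t(x)\max\big\{1,\ e^{tr(t)-4\sqrt{B_t}}\big\}.\tag{5}
$$

Fix $\delta>0$ and an integer $N_0\ge1/\delta$. Take $z$ with $d(x,z)>0$. If $d(x,z)/2\ge r(N_0)$, then $R(x,z)\ge\frac34\Omega_{N_0}(x)$. Otherwise, $d(x,z)/2=r(t)$ for some $t>N_0$, and (5) gives

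$$
1/R(x,z)\le\tfrac43L_t(x,z)e^{4\sqrt{B_t}}.
$$

Put $N=\lfloor t\rfloor$. Jensen's inequality gives $\Omega_t/\Omega_N\ge e^{-B_N/N}$, so $L_t\le L_Ne^{\delta B_N}$. Also $4\sqrt{B_t}\le4\sqrt{2B_N}\le\delta B_N+8/\delta$. Thus, for $\theta\in(0,1)$,

$$
R(x,z)^{-\theta}\le\frac{C}{\Omega_{N_0}(x)}+C_\delta\sum_{N\ge N_0}L_N(x,z)^\theta e^{2\delta B_N(x)}.\tag{6}
$$

The coordinates are independent and bounded or normal. Hence $\mathbb Ee^{sB_N(X)}\le e^{CsN^\alpha}$ for $0\le s\le s_0$, where $s_0>0$ does not depend on $N$.

Take $0<\theta<\theta'<\theta_*$. For small $\delta$, Hölder's and Jensen's inequalities give

$$
\Big\|\mathbb E_X\big[L_N(X,\cdot)^\theta e^{2\delta B_N(X)}\big]\Big\|_{L^2(P)}\le\exp\Big\{\frac{\theta}{2\theta'}\Lambda_N(\theta')+C\delta N^\alpha\Big\}.
$$

By (4) and $G(\theta')<0$, the right side is summable when $\delta$ is small enough. Minkowski's inequality applied to (6) now shows that $\mathbb E[R(X,Z)^{-\theta}R(X',Z)^{-\theta}]<\infty$. By Markov's inequality,

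$$
H(u)\le C_\theta u^{2\theta}\qquad(u>0,\ 0<\theta<\theta_*).\tag{7}
$$

### B.5 Lower Bound on $H$

Jensen's inequality gives $H(u)\ge u^2$, which suffices if $\theta_*=1$. Suppose that $\theta_*<1$. Tilt the law of $(X,X',Z)$ by the density

$$
e^{-\Lambda_t(\theta_*)}L_t(X,Z)^{\theta_*}L_t(X',Z)^{\theta_*}.
$$

The coordinate triples remain independent. Let $\chi_j=\log k_{t\lambda_j}(X_j,Z_j)$, where subscripts denote coordinates, and let $\delta=1-\theta_*$. Lemma 2(ii) gives $\mathbb E\cosh(\delta\chi_j)\le e^{Cb_j}$ under the tilt. Since $v\mapsto\cosh\sqrt v$ is convex, $\mathbb E\chi_j^2\le C(b_j+b_j^2)$. Therefore $\log L_t(X,Z)$ has tilted variance $O(t^\alpha)$.

By symmetry, its tilted mean is $\Lambda_t'(\theta_*)/2$. Convexity and (4) show that this equals $(m+o(1))t^\alpha$, where $m=G'(\theta_*)/2>0$. For $0<\varepsilon<m$, both $\log L_t(X,Z)$ and $\log L_t(X',Z)$ thus lie within $\varepsilon t^\alpha$ of $mt^\alpha$ with tilted probability tending to one.

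The kernel $L_t(x,\cdot)$ integrates to one and decreases with distance, so $R\le1/L_t$. Undoing the tilt gives, for large $t$,

$$
H\big(e^{-(m-\varepsilon)t^\alpha}\big)\ge\tfrac12\exp\{\Lambda_t(\theta_*)-2\theta_*(m+\varepsilon)t^\alpha\}.
$$

Since $\Lambda_t(\theta_*)=o(t^\alpha)$ and $\varepsilon$ is arbitrary, $H(u)\ge u^{2\theta_*+o(1)}$. Together with (7), Lemma 1, and (2), this proves Theorem 1. ∎

## C Proof of the Frontier (Theorem 2)

### C.1 The Variational Problem

Replacing $\pi_u$ by $\pi_{u/b}$ changes

$$
(I,U,D)\quad\text{to}\quad(bI,\ bU,\ b^{1-1/\alpha}D).\tag{8}
$$

All three functionals are convex, and $U\le I$. Thus $\kappa$ is finite, convex, and continuous on $(c_0,\infty)$.

**A reference profile** Partition the line into $N$ equal subintervals of $[-\sqrt N,\sqrt N]$ and two tails. Draw $x\sim\nu$, then draw $z$ from $\nu$ conditioned on the cell of $x$. Call the resulting law $\pi^{[N]}$. Both of its marginals are $\nu$, and

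$$
\mathrm{KL}(\pi^{[N]}\|\nu\otimes\nu)\le\log(N+2),\qquad\int(x-z)^4\,d\pi^{[N]}\le C/N^2.\tag{9}
$$

Set $\pi_u^\circ=\pi^{[\lceil u^{-1/\alpha}\rceil]}$ for $u\le1$, and $\pi_u^\circ=\nu\otimes\nu$ for $u>1$. This profile has $U=0$ and finite $I,D$. By (8), $c_1<\infty$. The interval $(0,\varepsilon]$ contributes $O(\varepsilon\log(1/\varepsilon))$ to $I$ and $O(\varepsilon)$ to $D$.

**Proof of (c)** For $s\in[0,\infty]$, let $\Psi_s=\inf(I+sU+D/2)$, where $s=\infty$ imposes $U=0$. The corresponding one-coordinate problem is

$$
\psi_s(a)=\min_{\pi:\,\pi^{(1)}=\nu}\Big\{\mathrm{KL}(\pi\|\nu\otimes\nu)+s\,\mathrm{KL}(\pi^{(2)}\|\nu)+\frac a2\int(x-z)^2\,d\pi\Big\}.
$$

Its objective is strictly convex and lower semicontinuous, with weakly compact sublevel sets. Hence its minimizer $\pi_{a,s}$ exists, is unique, and is weakly continuous in $a$. Pointwise minimization gives

$$
\Psi_s=\int_0^\infty\psi_s(u^{-1/\alpha})\,du.
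$$

As $s\to\infty$, every limit point of $\pi_{a,s}$ has second marginal $\nu$. Lower semicontinuity gives $\psi_s\uparrow\psi_\infty$, and hence $\Psi_s\uparrow\Psi_\infty$.

Minimizing over the scale in (8) gives a constant $C_\alpha>0$ such that

$$
\Psi_0=C_\alpha c_0^\alpha,\qquad\Psi_\infty=C_\alpha c_1^\alpha,\qquad\Psi_s\le C_\alpha(1+s\kappa(c))^{1-\alpha}c^\alpha\quad(s<\infty).\tag{10}
$$

If $\kappa(c)=0$, letting $s\to\infty$ shows that $c\ge c_1$.

Let $\pi_a^*=k_a\,(\nu\otimes\nu)$. For every $\pi$ with first marginal $\nu$,

$$
\mathrm{KL}(\pi\|\nu\otimes\nu)+\frac a2\int(x-z)^2\,d\pi=\mathrm{KL}(\pi\|\pi_a^*)-\mathbb E\log\omega_a(\xi).\tag{11}
$$

Thus $\psi_0(a)=-\mathbb E\log\omega_a(\xi)>0$, and so $c_0>0$. Moreover, $\psi_\infty(a)=\psi_0(a)$ exactly when $h_a=1$. Section B.2 now shows that $c_0=c_1$ exactly for a fair coin.

### C.2 Lower Bound for Every Rule

An arm has fewer than $K$ units with probability exponentially small in $n$. On that event, pad the groups to size $K$ with other units. By Cauchy–Schwarz, this changes $V_n$ and $\Delta_n$ by exponentially small amounts.

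Choose $l$ uniformly, and then choose $i$ uniformly from $\mathrm{MG}(l)$. Let $\Pi$ be the law of $(X_l,X_i)$. Its first marginal is $P$. Summing over all ordered pairs shows that $\Pi\le(n/K)\,P\otimes P$. Hence

$$
\mathrm{KL}(\Pi\|P\otimes P)\le\ell.
$$

The second marginal has density $f(z)=n^{-1}\sum_i\mathbb E[M(i)/K\mid X_i=z]$. Two applications of Jensen's inequality give

$$
\mathrm{KL}(\Pi^{(2)}\|P)\le\log\int f^2\,dP\le\log V_n.
$$

Let $\Pi_j$ be the law of coordinate $j$ of the pair. Relative entropy with respect to a product law is at least the sum of the marginal relative entropies. Therefore

$$
\sum_{j\ge1}\mathrm{KL}(\Pi_j\|\nu\otimes\nu)\le\ell,\qquad\sum_{j\ge1}\mathrm{KL}(\Pi_j^{(2)}\|\nu)\le\log V_n.
$$

Form the profile equal to $\pi_u^\circ$ for $u\le\varepsilon$ and to $\Pi_{\lceil u\ell\rceil}$ for $u>\varepsilon$. Uniformly for $u>\varepsilon$, we have $u^{-1/\alpha}=(1+o(1))\ell^{1/\alpha}\lambda_{\lceil u\ell\rceil}$. Thus this profile satisfies

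$$
I\le1+C\varepsilon\log(1/\varepsilon),\qquad U\le\frac{\log V_n}{\ell},\qquad D\le C\varepsilon+(1+o(1))\frac{\Delta_n}{\ell^{1-1/\alpha}}.
$$

Rescale by (8) to make $I\le1$. Then let $n\to\infty$ and $\varepsilon\downarrow0$. We obtain $\liminf\Delta_n/\ell^{1-1/\alpha}\ge c_0$ for every sequence of rules. Continuity of $\kappa$ gives the lower bound in (b).

### C.3 A Rule Attaining the Bound

Write $\delta_n=\ell^{1-1/\alpha}$. Fix $c>c_0$ and a profile with $I<1$ and $D<c$. By (8) and continuity, its value $U$ can be taken arbitrarily close to $\kappa(c)$. If $c>c_1$, take $U=0$.

**Step 1: a coupling** Choose a small $\varepsilon$ and a large $A$. Split $[\varepsilon,A]$ into finitely many short intervals, and replace $\pi_u$ by its average on each. Use $\nu\otimes\nu$ beyond $A$. These changes do not increase $I$ or $U$, and they increase $D$ by as little as we wish.

Partition coordinate $j$, for $1\le j\le\varepsilon\ell$, as in (9) with $N_j=\lceil(\ell/j)^{1/\alpha}\rceil$. Partition coordinate 0 into $O(\ell^C)$ sets of squared diameter at most $\ell^{-1/\alpha}$. For large $n$, the product partition has at most $e^{\beta\ell}$ cells, where $\beta=C\varepsilon\log(1/\varepsilon)$. We make our choices so that

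$$
I+4\beta<1,\qquad D+C\varepsilon<c'<c
$$

for some $c'$. Define two densities with respect to $P\otimes P$:

$$
p_0(x,z)=\frac{\mathbf 1\{x,z\text{ share a cell}\}}{P(\text{cell of }x)},\qquad
p(x,z)=p_0(x,z)\prod_{\varepsilon\ell<j\le A\ell}\frac{d\pi_{j/\ell}}{d(\nu\otimes\nu)}(x_j,z_j).
$$

Both have first marginal $P$. The second marginal density $h$ of $p$ is the product of the second marginal densities over $\varepsilon\ell<j\le A\ell$.

We claim that the set

$$
\mathcal A=\big\{(x,z):p(x,z)\le e^{(1-\beta)\ell},\ h(z)\le e^{(U+\varepsilon)\ell},\ d(x,z)\le c'\delta_n\big\}
$$

has $p$-probability tending to one. Call a cell *small* if its mass is below $e^{-2\beta\ell}$. Small cells have total mass at most $e^{-\beta\ell}$. The first two conditions now follow from the weak law of large numbers on the finitely many i.i.d. blocks. The log densities are integrable because their relative entropies are finite.

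For the distance condition, the law of large numbers handles the same blocks. By (9), coordinates $j\le\varepsilon\ell$ contribute mean at most $C\varepsilon\delta_n$. These coordinates and those beyond $A\ell$ together have variance $O(\ell^{1-2/\alpha})=o(\delta_n^2)$. The total mean is at most $(D+C\varepsilon+o(1))\delta_n$, which proves the claim.

**Step 2: truncation** Call $x$ *typical* if $\int p(x,z)\mathbf 1_{\mathcal A}\,dP(z)\ge1/2$. Atypical points have mass $o(1)$. Define

$$
w(x,z)=\begin{cases}
p(x,z)\mathbf 1_{\mathcal A}&\text{if }x\text{ is typical},\\
p_0(x,z)&\text{if }x\text{ is atypical and its cell is not small},\\
1&\text{otherwise}.
\end{cases}
$$

Then

$$
\tfrac12\le\int w(x,z)\,dP(z)\le1,\qquad w\le e^{(1-\beta)\ell},\qquad\int w(x,z)\,dP(x)\le\Gamma,\tag{12}
$$

where $\Gamma=e^{(U+\varepsilon)\ell}+2$. If $U=0$, then $h=1$ and we can take $\Gamma=3$. Moreover,

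$$
\iint(d-c'\delta_n)_+\,w\,dP\,dP=o(\delta_n).\tag{13}
$$

Typical points contribute nothing to (13). The second case contributes $o(\delta_n)$ by Cauchy–Schwarz, since (9) gives $\|d\|_{L^2(p_0)}=O_\varepsilon(\delta_n)$. The third case contributes $O(e^{-\beta\ell/2})$ by the same inequality.

**Step 3: sampling the groups** Put $s=e^{-(1-\beta)\ell}$, so that $ns=Ke^{\beta\ell}$. Independently for each $i\ne l$, make $i$ a candidate for $l$ with probability $s\,w(X_l,X_i)$.

If $l$ has at least $\eta ns/8$ candidates in the opposite arm, choose $K$ of them uniformly. This threshold exceeds $K$ for large $n$. Otherwise, choose $K$ units uniformly from the opposite arm.

Given $(X_l,T_l)$, the number of opposite-arm candidates is binomial with mean at least $\eta ns/4$. The fallback therefore has probability at most $\exp(-\eta e^{\beta\ell}/32)$. A uniformly chosen opposite-arm unit has covariate density at most $1/\eta$ with respect to $P$. By Cauchy–Schwarz, the fallback contributes $o(\delta_n)$ to $\Delta_n$.

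Given $(X_l,T_l)$ and the indices of the opposite-arm candidates, each candidate has covariate density at most $2w(X_l,\cdot)/\eta$. Thus (13) yields $\Delta_n\le(c'+o(1))\delta_n$.

It remains to bound reuse. Let $Q_i$ count the units for which $i$ is a candidate, and let $n_i$ be the size of its arm. Given the covariates, treatments, and candidate lists, $M(i)$ is a sum of independent Bernoulli variables with total mean at most

$$
\frac{8KQ_i}{\eta ns}+\frac{Kn}{n_i}.
$$

The function $z\mapsto\int w(x,z)\,dP(x)$ has mean at most 1 and is bounded by $\Gamma$. Since $Q_i$ is binomial given $X_i$, it follows that $\mathbb EQ_i^2\le ns+(ns)^2\Gamma$. Overlap gives $\mathbb E(n/n_i)^2\le C$. Hence $\mathbb EM(i)^2\le CK^2\Gamma$, and $V_n\le C\Gamma$.

This gives $V_n=O(1)$ when $c>c_1$. In general, let $\varepsilon\downarrow0$ and $U\to\kappa(c)$ sufficiently slowly to obtain the upper bound in (b). Finally, nearest neighbors minimize $\Delta_n$, and $c>c_0$ was arbitrary. Together with Section C.2, this proves (a). ∎

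## D Proof of the Gaussian Formulas (Corollary 1)

Write $[f]=\int_0^\infty f(u^{-1/\alpha})\,du$ and $v=\pi/\sin(\pi\alpha)$. Integration by parts and the beta integral give $[\log(1+za)]=vz^\alpha$ for $\operatorname{Re}z>0$. Applying $z\,d/dz$ once and twice at $z=1$ gives

$$
[a/(1+a)]=\alpha v,\qquad[a/(1+a)^2]=\alpha^2v.
$$

**The exponent** Squaring and integrating (3) yields

$$
e^{g(a,\theta)}=\frac{(1+a)^{1+\theta}}{\sqrt{(1+a+\theta a^2)\big(1+(1+2\theta)a+\theta(3-2\theta)a^2\big)}}.
$$

Factoring the two quadratics gives the stated equation for $\theta_*$.

**The threshold** From (11), $\Psi_0=v(1+\alpha)/2$. Among couplings with standard normal marginals and correlation $r$, the Gaussian coupling minimizes relative entropy. Therefore

$$
\psi_\infty(a)=\min_{0\le r<1}\big\{-\tfrac12\log(1-r^2)+a(1-r)\big\}.
$$

At the minimum, $a=r/(1-r^2)$ and $\psi_\infty'(a)=1-r$. By Fubini's theorem,

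$$
\Psi_\infty=\int_0^\infty\psi_\infty'(a)a^{-\alpha}\,da=\frac1{1-\alpha}\int_0^1\Big(\frac r{1-r^2}\Big)^{1-\alpha}dr=\frac{\mathrm B(1-\alpha/2,\alpha)}{2(1-\alpha)}.
$$

Equation (10) now gives $c_1/c_0$.

**The left endpoint** Let $I^*,U^*$ belong to the profile $u\mapsto\pi^*_{u^{-1/\alpha}}$, which attains $\Psi_0$. Optimality of its scale gives $I^*=(1-\alpha)\Psi_0$. Rescaling it to $I=1$ gives $D=c_0$, so $\kappa(c_0+)\le U^*/I^*$.

Conversely, letting $c\downarrow c_0$ in (10) gives $\Psi_s-\Psi_0\le s\,\kappa(c_0+)I^*$. By (11),

$$
\psi_s(a)-\psi_0(a)=\mathrm{KL}(\pi_{a,s}\|\pi_a^*)+s\,\mathrm{KL}(\pi_{a,s}^{(2)}\|\nu)\le s\,\mathrm{KL}(\pi_a^{*(2)}\|\nu).
$$

Thus $\pi_{a,s}\to\pi_a^*$ as $s\downarrow0$. Lower semicontinuity and Fatou's lemma give $\liminf_{s\downarrow0}(\Psi_s-\Psi_0)/s\ge U^*$. Hence $\kappa(c_0+)=U^*/I^*$.

Under $\pi_a^*$, the match has conditional variance $1/(1+a)$ and marginal variance $(1+a+a^2)/(1+a)^2$. The difference $I^*-U^*$ is the integrated mutual information, so

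$$
I^*-U^*=\frac12\Big[\log\frac{1+a+a^2}{1+a}\Big]=\frac v2\big(2\cos(\pi\alpha/3)-1\big).
$$

Since $I^*=v(1-\alpha^2)/2$, the formula follows. ∎

## E Proof of the Coverage Failure (Theorem 3)

**Construction** Let $\varphi_j(u)=\sqrt2\sin(\pi ju)$. Choose a component $k\ge1$ with probability $w_k=1/((e-1)k!)$. Independently draw an amplitude $A\sim\mathrm{Unif}[0,1]$ and a label $j$ uniformly from $\{2,\ldots,N_k+1\}$. The integers $N_k$ are chosen below. The covariate has quantile function

$$
u+\frac{2^{-k}}{20}\varphi_1(u)+\epsilon_kA\varphi_j(u),\qquad\epsilon_k=\frac{2^{-k}}{200(N_k+1)}.
$$

Its derivative lies in $[0.8,1.2]$, which gives the density bounds. The covariate law is a countable mixture of uniform laws on segments, so ties have probability zero. Distances within component $k$ are at most $2^{-k}/200$. Distances from it to other components are at least $2^{-k}/40$.

Assign treatment by an independent fair coin. With independent $B_i\sim\mathrm{Bernoulli}(p)$, set

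$$
F^{-1}_{Y_i(t)}(u)=u+(2t-1)(B_i-p).
$$

Then $\tau=0$, $\mu_t=q$, and $\sigma_t^2=p(1-p)$. The oracle estimator is

$$
\hat\tau=\frac1n\sum_i\Big(1+\frac{M(i)}K\Big)(B_i-p).
$$

Let $E_k$ be the event that the units in component $k$ have distinct labels and that each arm contains at least $K+J$ of them. A repeated label has probability at most $n^2/N_k$.

On $E_k$, two units in this component have squared distance $\epsilon_k^2(A^2+A'^2)$. Each therefore selects the $K$ opposite-arm units in the component with the smallest amplitudes. These $2K$ units are the hubs.

**Proof of (a)** Suppose that $nw_k$ is large and $N_k\ge4n^2$. With probability at least $1/2$, $E_k$ holds and component $k$ contains at least $nw_k/2$ units. The hub weights $M(i)/(nK)$ then sum to at least $w_k/2$. Cauchy–Schwarz gives

$$
\mathbb E\hat\tau^2\ge\frac{p(1-p)w_k^2}{16K}.
$$

Choose increasing integers $n_k$ such that, for all $n\ge n_k$, $nw_k$ is large enough and $r_n$ is below this bound. Requiring $N_k\ge4n_{k+1}^2$ proves (a).

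**Proof of (b)** Recursively define $S_k=1+\sum_{l<k}N_l$, choose increasing integers $m_k\ge kS_k^2/w_k^2$, and set

$$
N_k=\max\{4n_{k+1}^2,\ km_k^2\}.
$$

Take $n=m_k$ and let $k\to\infty$. Then $\Pr(E_k)\to1$. Split $M(i)=M^<(i)+M^=(i)+M^>(i)$ according to whether the selecting unit's component is below, equal to, or above $k$.

For any point $z$ and any segment of the support,

$$
P\{x\text{ in the segment}:R(x,z)\le u\}\le2u.
$$

To see this, project $z$ onto the line containing the segment. The ball centered at $x$ and passing through $z$ contains the part of the segment between $x$ and that projection. Each side of the projection therefore contributes mass at most $u$.

The earlier components contain fewer than $S_k$ segments. Their restricted version of $H$ is thus at most $(2S_ku)^2$. Section A gives $\mathbb EM^<(i)^2\le CK^2S_k^2$. Also,

$$
\mathbb E\sum_i\frac{M^>(i)}{nK}\le\sum_{l>k}w_l=o(w_k).
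$$

Consequently, the weights $a_i=n^{-1}\{1+(M^<(i)+M^>(i))/K\}$ satisfy

$$
\sum_ia_i^2=o_P(w_k^2).\tag{14}
$$

The $B_i$ are independent of these weights, so $\sum_ia_i(B_i-p)=o_P(w_k)$. On $E_k$, $M^=$ vanishes except at the hubs, where it equals $(1+o_P(1))nw_k/2$. Hence

$$
\frac{2K}{w_k}\hat\tau=\sum_{i\text{ a hub}}(B_i-p)+o_P(1),
$$

which proves (b).

**Proof of (c)** On $E_k$, consider the $K+J$ units with the smallest amplitudes in each arm of component $k$. With conditional probability $(1-p)^{2(K+J)}$, all of them have $B_i=0$. On that event,

$$
\hat\tau=-pw_k(1+o_P(1)).
$$

These units include every hub and its $J$ nearest same-arm neighbors, so $\hat\sigma_i^2=0$ at every hub. Bounded outcomes and (14) now give

$$
\hat V/n\le C/n+C\sum_ia_i^2=o_P(w_k^2).
$$

The interval therefore misses $\tau=0$ with probability at least $(1-p)^{2(K+J)}-o(1)$. ∎
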